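# TRACKING A SLOW MARKOV CHAIN WITHOUT TUNING: OPTIMAL LINEAR FORGETTING AND FRACTIONAL ITERATES OF THE LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with transition matrix $I+\varepsilon Q$ can be tracked from an exponentially weighted occupation measure of the signal it modulates, provided the step size is matched to $\varepsilon$. We ask how well a single forgetting profile can serve all small $\varepsilon$. The trackers considered apply a fixed linear decision rule to a weighted sum of centered observations, with arbitrary square-summable real weights. We assume that the signal has positive transition probabilities and that the decision rule is strictly correct at the centered regime means. For exact observations, we find an explicit $\beta_*\in(0,1)$ such that the error probability can be kept below $\varepsilon\log^{[\beta]}(1/\varepsilon)$ for all small $\varepsilon$ if $\beta<\beta_*$, but not if $\beta>\beta_*$. Here $\log^{[\beta]}$ is the $\beta$th *functional iterate* of the logarithm. One fixed combination of least mean squares (LMS) filters attains every $\beta<\beta_*$. Under additive Gaussian noise, the absence of tuning costs a power of $\varepsilon$. For a symmetric random search model, the best exponent of $\varepsilon$ is then exactly $3/4$, whatever the noise level and the number of candidates.

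**Key words.** stochastic approximation, regime switching, tracking, forgetting profile, error probability, fractional iteration

**AMS subject classifications.** 62L20, 60J10, 93E11, 39B12

## 1. Introduction.

This paper concerns linear algorithms that track a slowly switching Markov parameter without knowing how slowly it switches. The model is that of Yin, Krishnamurthy, and Ion [15]. A chain $\theta_n$ with transition matrix $I+\varepsilon Q$ selects the transition matrix of an observed chain $X_n$, and $\theta_n$ is estimated from a weighted occupation measure of $X_n$. Our aims are to find weights that work for all small $\varepsilon$ simultaneously and to determine the best error rate such weights can achieve.

**Motivation.** An attraction of the LMS recursion in [15] is that the dynamics of $\theta_n$ are not needed to run it. They are needed, however, to choose its step size $\mu$. With $\mu$ a small multiple of $1/\log(1/\varepsilon)$, the error probability is $O(\varepsilon\log(1/\varepsilon))$ (Proposition 3.4). With $\mu$ fixed, it does not even tend to zero. An obvious remedy is to run filters with many step sizes and add their outputs with fixed coefficients. One would like to know whether this works, which coefficients are best, and whether some other profile, perhaps with negative weights, does better.

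**Applications.** In adaptive discrete stochastic optimization [15, section 6], $X_n$ is the candidate held by the random search of Andradóttir [1], and $\theta_n$ is the moving optimum. The algorithm reports the candidate visited most often in the recent past. Our question is then how past visits should be discounted when nothing is known about the lifetime of an optimum.

**Outline.** We work under conditions (M), (S), and (D) of section 2. They require an irreducible $Q$, positive transition probabilities for the signal, and a decision rule that recognizes the centered regime means. The weights are real, square summable, and independent of $\varepsilon$ and of the data. The main result, Theorem 5.6, has two parts.

* For exact observations, one profile has error probability at most $\varepsilon\log^{[\beta]}(1/\varepsilon)$ for every $\beta<\beta_*$ and all small $\varepsilon$. No profile achieves this for any $\beta>\beta_*$. The number $\beta_*\in(0,1)$ is given by (2.7). In particular, the rate $\varepsilon^{1-o(1)}$ is attainable without tuning, but no rate $\varepsilon(\log(1/\varepsilon))^C$ is.
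* For observations in Gaussian noise, the best exponent of $\varepsilon$ is $1-u_*^2$, with $u_*$ given by (2.8). This part assumes that all transitions of $\theta_n$ are possible and that $u_*^2\le1/2$. In the symmetric model of section 6, $u_*=1/2$.

The fractional iterate has the following origin. Let $W(t)$ be the total weight of the last $t$ observations, and suppose that the last jump occurred $\tau$ steps ago. The new regime has weight $W(\tau)$, and the old one has weight about $W(1/\varepsilon)-W(\tau)$. A run of misleading observations of length comparable to $\log\tau$ is likely enough to matter. A reliable decision therefore requires

$$aW(\tau)\ \ge\ bW(\log\tau)+v\,[W(1/\varepsilon)-W(\tau)] \tag{1.1}$$

for certain constants $a,b,v$. In a coordinate in which the logarithm is a unit shift, (1.1) is a linear inequality with one retarded and one advanced argument. The exponent $\beta_*$ is the largest advance that its characteristic inequality permits. Most of the work lies in proving that an averaged form of (1.1) is necessary for weights of arbitrary sign and regularity.

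**Context.** For conditionally independent observations, Khasminskii and Zeitouni [6] showed that the optimal filter has error of order $\varepsilon\log(1/\varepsilon)$. LMS tracking of slow chains is analyzed in [14, 15]. The closest work is that of Pambukyan and Nersisyan [11], who compare sliding windows, exponential weights, and other shapes with the optimal filter. For two symmetric Gaussian regimes they construct weights that match it to first order. In [11, 14, 15] the weights are chosen according to the switching rate.

An unknown rate is usually handled nonlinearly, by adapting the step size [3, 9], adapting the coefficients of a combination of filters [2], or inferring the rate [12]. Such schemes lie outside our class. Superpositions of time scales also occur in models of memory [8]. We know of no earlier determination of the best error rate of a single profile.

Fractional iterates are classical [13] and have appeared in circuit lower bounds [10]. The passage from positive solutions of a difference inequality to a characteristic root is an idea from oscillation theory [5].

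Section 2 sets up the problem, and section 3 describes the steady state. Section 4 constructs the trackers, section 5 proves the lower bounds, and section 6 treats random search.

We write $z'$ for the transpose, $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\|\cdot\|_p$ for the $L^p$ norm. Throughout, $T=1/\varepsilon$ is large. The positive constants $C$ and $c$ may change from line to line. They may depend on the model and the weights, but not on $\varepsilon$ or on any lag.

## 2. Formulation of the problem.

The following conditions are in force throughout.

**(M)** $\{\theta_n\}$ is a Markov chain on $\{1,\dots,m\}$, $m\ge2$, with transition matrix $I+\varepsilon Q$. The generator $Q=(q_{ij})$ is irreducible, with stationary distribution $\nu$.

**(S)** $X_n$ takes values in the set $\mathcal S=\{e_1,\dots,e_S\}$ of unit vectors, and $(\theta_n,X_n)$ is a Markov chain. Given its present state, $\theta_{n+1}$ and $X_{n+1}$ are drawn independently, the latter according to the transition matrix $A(\theta_n)$. All entries of every $A(i)$ are at least $\alpha>0$. One observes $Y_n=X_n+\sigma\zeta_n$, where $\sigma\ge0$ and the $\zeta_n$ are independent standard Gaussian vectors, independent of the chain.

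Let $\pi(i)$ be the stationary distribution of $A(i)$, and put

$$\bar\pi=\sum_i\nu_i\pi(i),\qquad h(i)=\pi(i)-\bar\pi .$$

**(D)** Vectors $g_1,\dots,g_m\in\mathbb R^S$ are given, and $d_{jl}=g_j-g_l$ satisfies $d_{jl}'h(j)>0$ for all $j\ne l$.

*Remark* 2.1. The rule of [15] has $m=S$ and $g_i=e_i$. In general, (D) holds with $g_i=h(i)/|h(i)|$ whenever the $h(i)$ are nonzero and point in different directions. The case $\sigma>0$ is the Gaussian instance of the hidden Markov model in [15, Remark 5.8].

**2.1. Linear trackers.** A *profile* is a nonzero square-summable real sequence $w=(w_k)_{k\ge0}$. Put $W(t)=\sum_{0\le k<t}w_k$ and $\bar Y_n=n^{-1}\sum_{k=1}^nY_k$, and define

$$Z_n=\sum_{k=0}^{n-1}w_k(Y_{n-k}-\bar Y_n),\qquad \widehat\theta_n\in\arg\max_i g_i'Z_n . \tag{2.1}$$

Ties may be broken in any way. The performance criterion is

$$P_\varepsilon(w)=\limsup_{n\to\infty}P(\widehat\theta_n\ne\theta_n).$$

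The profile $w_k=\mu(1-\mu)^k$ corresponds to the LMS recursion

$$\widehat\pi_{n+1}=\widehat\pi_n+\mu(Y_{n+1}-\widehat\pi_n). \tag{2.2}$$

Good profiles will turn out not to be summable. Subtracting $\bar Y_n$ keeps the remote past from biasing the decision, and it requires no knowledge of the model.

**2.2. Fractional iterates.** Let $\psi$ be the generalized logarithm of [4]:

$$\psi(t)=t\quad(0\le t\le1),\qquad \psi(t)=1+\psi(\log t)\quad(t\ge1).$$

It is an increasing $C^1$ bijection of $[0,\infty)$. It satisfies $\psi(t)\le t$, and $\psi'(t)\le1/t$ for $t\ge1$. For large $t$, set

$$\log^{[\beta]}t=\psi^{-1}(\psi(t)-\beta).$$

Then $\log^{[1]}=\log$ and $\log^{[\beta_1]}\circ\log^{[\beta_2]}=\log^{[\beta_1+\beta_2]}$. Since $\psi(t)=2+\psi(\log\log t)$ for $t\ge e$ and $\psi'\to0$,

$$\psi(C_1t^{C_2})=\psi(t)+o(1)\quad\text{for all }C_1,C_2>0. \tag{2.3}$$

Applying $\psi$ shows that, for $0<\beta<1$, any $C,c>0$, and large $t$,

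$$\exp\big((\log\log t)^C\big)\le\log^{[\beta]}t\le\exp\big((\log t)^c\big). \tag{2.4}$$

**2.3. The exponents.** For $j\ne l$, define

$$a_{jl}=d_{jl}'h(j),\qquad b_{jl}=\max_{\xi\in\mathcal S}d_{jl}'(\pi(j)-\xi),\qquad v_{jl}=\max\Big\{0,\ \max_{i:\,q_{ij}>0}\big(-d_{jl}'h(i)\big)\Big\}. \tag{2.5}$$

These measure the margin of $j$ over $l$, the damage done by the worst observation, and the pull of the worst preceding regime. Let $\beta_*$ be the largest $\beta\ge0$ for which some $z>1$ satisfies

$$a_{jl}-b_{jl}/z\ \ge\ v_{jl}(z^\beta-1)\qquad\text{for all }j\ne l. \tag{2.6}$$

Equivalently, with $z_0=\max_{j\ne l}b_{jl}/a_{jl}$,

$$\beta_*=\max_{z\ge z_0}\ \min_{v_{jl}>0}\ \frac{\log\big(1+(a_{jl}-b_{jl}/z)/v_{jl}\big)}{\log z}. \tag{2.7}$$

Also put

$$u_*=\max_{j\ne l}\frac{v_{jl}}{a_{jl}+v_{jl}}. \tag{2.8}$$

LEMMA 2.2. *We have $b_{jl}>a_{jl}$ for all $j\ne l$, and some $v_{jl}$ is positive. The maximum in* (2.7) *is attained, and $\beta_*,u_*\in(0,1)$.*

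*Proof.* By (D), $d_{jl}$ is not a constant vector. Since $\bar\pi$ has positive entries, $b_{jl}-a_{jl}=\max_\xi d_{jl}'(\bar\pi-\xi)>0$. Take $i,j$ with $q_{ij}>0$. Then $v_{ji}\ge a_{ij}>0$, so $u_*\in(0,1)$.

The function maximized in (2.7) is continuous, is positive for $z>z_0$, and tends to $0$ at infinity. Hence it has a positive maximum. Finally, $b_{ij}\ge d_{ij}'(\pi(i)-\pi(j))=a_{ij}+a_{ji}$. Thus (2.6) implies $z^\beta<1+a_{ji}/a_{ij}\le b_{ij}/a_{ij}\le z$, and so $\beta<1$. □

## 3. Steady state of the tracker.

Consider the stationary version of the model, indexed by all integers. Write $\theta=(\theta_n)_{n\le0}$, $\pi^\varepsilon=\mathbf EX_0$, and $\rho_n=\mathbf E[X_n\mid\theta]$ for $n\le0$. We say that there is a *jump at lag* $\tau\ge1$ if $\theta_{-\tau}\ne\theta_{1-\tau}$.

Given $\theta$, the signal is an inhomogeneous Markov chain whose transition matrices have Dobrushin coefficient at most $1-\alpha$. Thus $\rho_n$ depends only on the regimes before time $n$, and

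$$|\rho_n-\pi(\theta_n)|\le C(1-\alpha)^s\quad\text{if }\theta_{n-s}=\dots=\theta_n. \tag{3.1}$$

A jump at a given lag has probability $O(\varepsilon)$. Summing over the lag of the last jump gives

$$|\pi^\varepsilon-\bar\pi|\le\mathbf E|\rho_0-\pi(\theta_0)|\le C\varepsilon. \tag{3.2}$$

The next lemma uses the standard martingale method; compare [7].

LEMMA 3.1. *For every square-summable sequence $\omega$, every $x>0$, and every $p\ge1$,*

$$P\Big(\Big|\sum_k\omega_k(Y_{-k}-\rho_{-k})\Big|>x|\omega|\ \Big|\ \theta\Big)\le Ce^{-cx^2}, \tag{3.3}$$

$$\Big\|\sum_k\omega_k(Y_{-k}-\pi^\varepsilon)\Big\|_p\le C_p\sqrt T\,|\omega|. \tag{3.4}$$

*The series converge in $L^p$, and the constants do not depend on $\omega$.*

*Proof.* The Gaussian terms satisfy both bounds. It therefore suffices to treat $\sigma=0$ and finitely supported $\omega$.

Let $\Xi_n$ be any finite Markov chain with Dobrushin coefficients at most $1-\delta$, and let $|f|\le1$. The Doob martingale of $\sum_n\omega_nf(\Xi_n)$ has $n$th increment bounded by $2\sum_{s\ge0}|\omega_{n+s}|(1-\delta)^s$. By Young's inequality, the squares of these bounds sum to at most $4|\omega|^2/\delta^2$. Azuma's inequality then gives a sub-Gaussian tail on the scale $|\omega|/\delta$. Applied to the signal given $\theta$, this proves (3.3).

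For (3.4), note that $(I+\varepsilon Q)^{\lfloor T\rfloor}\to e^Q$, which has positive entries. The chain $(\theta_n,X_n)$ sampled every $\lfloor T\rfloor$ steps therefore has transition probabilities bounded below uniformly in $\varepsilon$. Apply the preceding bound to each residue class modulo $\lfloor T\rfloor$, and add the $L^p$ norms using the Cauchy–Schwarz inequality. □

Define

$$Z=\sum_{k\ge0}w_k(Y_{-k}-\pi^\varepsilon),\qquad \bar Z=\mathbf E[Z\mid\theta],\qquad \mathcal E=\Big\{\min_l d_{\theta_0l}'Z<0\Big\}.$$

LEMMA 3.2. *For any initial distribution,*

$$P(\mathcal E)\le P_\varepsilon(w)\le P\Big(\min_{l\ne\theta_0}d_{\theta_0l}'Z\le0\Big). \tag{3.5}$$

*Proof.* Write $Z_n=\sum_{k<n}w_k(Y_{n-k}-\pi^\varepsilon)-W(n)(\bar Y_n-\pi^\varepsilon)$. Square summability gives $W(n)=o(\sqrt n)$. In the stationary case, (3.4) shows that the second term tends to zero in $L^2$, and that $(\theta_n,Z_n)$ converges weakly to $(\theta_0,Z)$. Any other initial distribution can be coupled with the stationary one in finite time. This does not change the limit, because $w_k\to0$ and $W(n)/n\to0$. The portmanteau theorem yields (3.5). □

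LEMMA 3.3. *Let $M\le2T$, and let $J$ be the number of jumps at lags up to $M$. Then*

$$\sum_{k<M}w_k(\rho_{-k}-\pi^\varepsilon)=\sum_{k<M}w_kh(\theta_{-k})+O(1+J). \tag{3.6}$$

*Moreover, there is a function $H_M$ of $(\theta_n)_{n\le-M}$, with $\mathbf EH_M=0$, such that almost surely*

$$\bar Z=H_M+\sum_{\tau=1}^MW(\tau)\,[h(\theta_{1-\tau})-h(\theta_{-\tau})]+O(1+J). \tag{3.7}$$

*Proof.* Sum (3.1) over each of the $J+1$ stretches of constant regime. Since $w$ is bounded and $|W(M)|\,|\pi^\varepsilon-\bar\pi|\le C\varepsilon\sqrt M$, this gives (3.6). Summation by parts then gives (3.7) with

$$H_M=\mathbf E\Big[\sum_{k\ge M}w_k(Y_{-k}-\pi^\varepsilon)\ \Big|\ \theta\Big]+W(M)h(\theta_{-M}).\qquad\square$$

For comparison, we record the familiar order of the error when tuning is allowed.

PROPOSITION 3.4. *If $w_k=\mu(1-\mu)^k$ with $0<\mu<1$, then $P_\varepsilon(w)\le C(\varepsilon/\mu+e^{-c/\mu})$, with constants independent of $\mu$. The choice $\mu=c/\log T$ gives $P_\varepsilon(w)=O(\varepsilon\log T)$.*

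*Proof.* By (3.2), $\mathbf E|\bar Z-h(\theta_0)|\le C\varepsilon\sum_k(1+k)w_k=C\varepsilon/\mu$. Also $|w|^2\le\mu$. By (D), the event on the right of (3.5) forces $|Z-h(\theta_0)|\ge c$. Now use Markov's inequality and (3.3). □

*Remark* 3.5. Theorem 6.2 of [15] states that the error also vanishes for $\mu=\varepsilon$. We do not use that statement, and it is not compatible with the switching ODE of [15, Theorem 4.5]. After a jump, the solution of that ODE needs a positive time to leave the decision region of the old regime, so the limiting error is positive.

## 4. Upper bounds by banks of LMS filters.

Let $\Phi:[1,\infty)\to[0,\infty)$ be nondecreasing and unbounded, with $\Phi(2t)-\Phi(t)$ bounded. The *bank generated by* $\Phi$ is the profile

$$w_k=\sum_{r\ge1}\lambda_r\,2^{-r}(1-2^{-r})^k,\qquad \lambda_r=\Phi(2^r)-\Phi(2^{r-1}). \tag{4.1}$$

It adds the outputs of the filters (2.2) with step sizes $2^{-r}$, using the bounded coefficients $\lambda_r$.

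LEMMA 4.1. *The bank satisfies $W(t)=\Phi(t)+O(1)$ and $0\le w_k\le C/(k+1)$.*

*Proof.* For an integer $t\in[2^n,2^{n+1})$,

$$\Big|W(t)-\sum_{r\le n}\lambda_r\Big|\le C\sum_{r\le n}\exp(-2^{n-r})+C\sum_{r>n}t2^{-r}\le C.$$

The sum of the $\lambda_r$ telescopes to $\Phi(t)+O(1)$. Since $w$ is nonincreasing, $kw_{2k}\le W(2k)-W(k)\le C$. □

*Remark* 4.2. Only $O(\log n)$ filters are needed at time $n$. Start filter $r$ from zero at time $4^r/2$, and replace $Z_n$ by $\sum_{4^r\le n}\lambda_r(\widehat\pi^{(r)}_n-\bar Y_n)$. The combined weights of these filters converge to $w$ in $\ell^2$, by dominated convergence. Their sum is within $o(1)$ of $\sum_{4^r\le n}\lambda_r=O(\log n)$. Hence Lemma 3.2 still applies.

**4.1. Exact observations.** We first show that (1.1), with a growing margin, is sufficient.

PROPOSITION 4.3. *Let $\sigma=0$, and suppose that $\Phi(t^2)-\Phi(t)$ is bounded. Let $L=L(T)\to\infty$ with $L=T^{o(1)}$. Assume that, for all $j\ne l$,*

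$$\inf_{L\le\tau\le T}\Big\{a_{jl}\Phi(\tau)-b_{jl}\Phi(\log\tau)-v_{jl}[\Phi(T)-\Phi(\tau)]\Big\}\to\infty. \tag{4.2}$$

*Then the bank generated by $\Phi$ has $P_\varepsilon(w)=O(\varepsilon L)$.*

*Proof.* Put $M=\lfloor\sqrt T\rfloor$ and $M_1=\lceil T^2\rceil$. By (3.4) and Lemma 4.1, the contribution to $Z$ of the lags $k\ge M_1$ has second moment $O(T/M_1)$. Its norm is therefore at most $1$ outside an event of probability $O(\varepsilon)$. The lags $M\le k<M_1$ contribute at most $C[W(M_1)-W(M)]\le C$, since $M_1\le M^8$.

Two or more jumps at lags up to $M$ have probability $O(M^2\varepsilon^2)=O(\varepsilon)$. A jump at some lag up to $L$ has probability $O(\varepsilon L)$. Discard both events and condition on $\theta$. Let $\tau$ be the lag of the remaining jump, with $\tau=M$ if there is none. Put $j=\theta_0$ and $K=\lceil\log\tau\rceil$. Fix $l\ne j$, and drop the subscripts $jl$. By (3.6) and (3.1),

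$$\sum_{k<M}w_kd'(\rho_{-k}-\pi^\varepsilon)\ge aW(\tau)-v[W(M)-W(\tau)]-C,$$

$$\sum_{k<K}w_kd'(X_{-k}-\rho_{-k})\ge-bW(K)-C.$$

Since $\sum_{k\ge K}w_k^2\le C/K$, (3.3) provides a constant $C_1$ with

$$P\Big(\sum_{K\le k<M}w_kd'(X_{-k}-\rho_{-k})<-C_1\ \Big|\ \theta\Big)\le Ce^{-2K}\le C\tau^{-2}.$$

Outside these exceptional events, Lemma 4.1 and (4.2) give $d'Z>0$ for large $T$. Averaged over $\theta$, the last exceptional probability is at most $C\varepsilon\sum_\tau\tau^{-2}+CM^{-2}=O(\varepsilon)$. The claim follows from (3.5). □

THEOREM 4.4. *Let $\sigma=0$, and let $z$ attain the maximum in* (2.7). *Let $w$ be the bank generated by*

$$\Phi(t)=\psi(t)\,z^{\psi(t)}.$$

*Then for every $\beta\in(0,\beta_*)$ and all sufficiently small $\varepsilon$,*

$$P_\varepsilon(w)\le\varepsilon\log^{[\beta]}(1/\varepsilon).$$

*Proof.* For large $y=\log\log t$ we have $\psi(t^2)-\psi(t)\le1/y$ and $\psi(t)\le4+\log\log y$. Thus $\Phi(t^2)-\Phi(t)\le C(\log y)^C/y$, which is bounded.

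Choose $\beta_1\in(\beta,\beta_*)$ and $L=\log^{[\beta_1]}T$. If $L\le\tau\le T$ and $s=\psi(\tau)$, then $\psi(\log\tau)=s-1$ and $\psi(T)\le s+\beta_1$. The expression in braces in (4.2) is therefore at least

$$z^s\Big\{s\big[a-b/z-v(z^{\beta_1}-1)\big]+b/z-v\beta_1z^{\beta_1}\Big\}.$$

If $v>0$, the coefficient of $s$ is positive by (2.6). If $v=0$, it is nonnegative and the remaining term is $b/z>0$. In both cases (4.2) holds. Proposition 4.3 gives $P_\varepsilon(w)\le C\varepsilon L$, and $CL\le\log^{[\beta]}T$ for large $T$ by (2.3). □

This bank depends on the model through the single number $z$. A weaker rate is available from a profile that does not depend on the model at all.

COROLLARY 4.5. *Let $\sigma=0$. The bank generated by $\Phi(t)=\log(1+\log t)$ satisfies $P_\varepsilon(w)=O(\varepsilon\exp((\log T)^x))$ for every $x\in(u_*,1)$.*

*Proof.* With $L=\exp((\log T)^x)$, the infimum in (4.2) is at least $[(a+v)x-v+o(1)]\log\log T$. □

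**4.2. Observations in Gaussian noise.** Here the cumulative weight must grow faster, because the noise is unbounded.

THEOREM 4.6. *Let $\sigma>0$, and suppose that $q_{ij}>0$ for all $i\ne j$. The bank generated by $\Phi(t)=\sqrt{\log t}\,\log(1+\log t)$ satisfies $P_\varepsilon(w)=O(\varepsilon^{1-x})$ for every $x\in(u_*^2,1)$.*

*Proof.* Choose $y>1$ with $x/y>u_*^2$, and put $L=\lceil T^x\rceil$ and $M=\lceil T^y\rceil$. Outside an event of probability $O(\varepsilon L)$, the following statements hold.

* There is no jump at lags up to $L$.
* The lags $k\ge M$ contribute at most $1$ to $|Z|$, by (3.4) with $p$ large.
* $|\sum_{k<M}w_k(Y_{-k}-\rho_{-k})|\le C\sqrt{\log T}$, by (3.3).
* $\sum_{k<M}w_k|\rho_{-k}-\pi^\varepsilon-h(\theta_{-k})|\le1$, because by (3.2) this sum has mean $O(\varepsilon\log T)$.

Let $j=\theta_0$ and $l\ne j$. The assumption on $Q$ gives $d'h(i)\ge-v$ for every $i$. Hence

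$$d'Z\ge(a+v)W(L)-vW(M)-C\sqrt{\log T}=\big[(a+v)\sqrt x-v\sqrt y+o(1)\big]\Phi(T)>0.\qquad\square$$

## 5. Lower bounds for arbitrary profiles.

We now show that every accurate profile obeys an averaged form of (1.1). In this section $T$ is an integer. Sections 5.1 and 5.2 use the following hypothesis.

**(H)** There are $x<1/2$ and a function $D$ such that $1\le D(T)\le T^x$ and $P_{1/T}(w)\le D(T)/T$ for all large $T$.

Under (H), fix $p\in(1,2)$ and $\eta\in(0,1/2)$ with $p/2+\eta<(1-x)(1-\eta)$. Define the seminorm $[z]=\max_{j,l}d_{jl}'z$. For positive integers $t$, put

$$\overline W(t)=\frac1t\sum_{t<s\le2t}W(s),\qquad \mathcal W(t)=1+\Big(\frac1t\sum_{s=1}^t|W(s)|^p\Big)^{1/p}.$$

**5.1. Modified paths and a priori bounds.** A *modification from lag* $M\le2T$ keeps the stationary past $(\theta_n)_{n\le-M}$ and replaces the rest by a random segment. The segment has at most $m$ jumps, all along positive entries of $Q$.

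Under the stationary law, any such segment with $J$ jumps has conditional probability at least $cT^{-J}$. Suppose that the modification gives each segment with $J$ jumps conditional probability at most $\Lambda T^{-J}$. Then the law $\widetilde P$ of the modified path satisfies

$$d\widetilde P/dP\le C\Lambda. \tag{5.1}$$

In particular, (3.7) holds for the modified path, with the same $H_M$.

For each ordered pair of regimes, fix a shortest route between them along positive entries of $Q$. To *steer to $i$ with spacing $B$*, where $mB\le M$, is to follow the route from $\theta_{-M}$ to $i$, making the $s$th jump at lag $M-U_s$. Here $U_1,\dots,U_{m-1}$ are independent of each other and of the past, and $U_s$ is uniform on $\{(s-1)B,\dots,sB-1\}$.

LEMMA 5.1. *Under* (H), *there is a constant $C$ such that $\mathcal W(M)+\|[H_M]\|_p\le(\log T)^C$ for all large $T$ and all $M\le2T$.*

*Proof.* Let $\Gamma=\max_l(g_l-g_{\theta_0})'\bar Z\ge0$. The same expression with $Z$ in place of $\bar Z$ vanishes outside $\mathcal E$. The conditional Jensen inequality, Hölder's inequality, (3.4), and (3.5) give

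$$\mathbf E\Gamma^p\le C\|Z\|_{p/\eta}^p\,P(\mathcal E)^{1-\eta}\le CT^{-\eta}. \tag{5.2}$$

Take $B=\lceil T^{1-\eta/m}\rceil$ and $M_0=mB$, and steer from lag $M_0$ to a regime $j$ with spacing $B$. Then (5.1) holds with $\Lambda=T^\eta$, so by (5.2) $\Gamma$ is bounded in $L^p(\widetilde P)$. On the modified path, (3.7) gives

$$0\le\max_l(g_l-g_j)'H_{M_0}\le\Gamma+C\sum_s|W(M_0-U_s)|+C.$$

Since $j$ is arbitrary, $\|[H_{M_0}]\|_p\le C\mathcal W(M_0)$.

Return to the stationary path. Its jump indicators at lags up to $M_0$ are dominated by independent Bernoulli variables $\chi_\tau$ of mean $C\varepsilon$. For $y_\tau=1+|W(\tau)|$,

$$\mathbf E\Big(\sum_\tau y_\tau\chi_\tau\Big)^p\le\sum_\tau y_\tau^p\,\mathbf E\Big[\chi_\tau\Big(\sum_s\chi_s\Big)^{p-1}\Big]\le C\varepsilon\sum_\tau y_\tau^p\le C\mathcal W(M_0)^p.$$

By (3.7), it follows that

$$\|[\bar Z]\|_p\le C\mathcal W(M_0). \tag{5.3}$$

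We next use two modifications with $\Lambda=1$. The first freezes the path from lag $M$. It gives

$$\|[H_M]\|_p\le C(1+\|[\bar Z]\|_p),\qquad M\le2T. \tag{5.4}$$

The second starts from lag $T$ and makes one jump, from $i=\theta_{-T}$ to a fixed successor $j$ of $i$, at a lag $\tau$ uniform on $\{1,\dots,T\}$. On this path $\bar Z=H_T+W(\tau)(h(j)-h(i))+O(1)$, and $[h(j)-h(i)]\ge a_{ji}+a_{ij}>0$. Together with (5.1), (5.3), and (5.4), this yields

$$\mathcal W(T)\le C(1+\|[\bar Z]\|_p)\le C\mathcal W(M_0).$$

For large $T$ we have $M_0\le T^{1-\eta/(2m)}$. After $O(\log\log T)$ iterations the argument of $\mathcal W$ is bounded, so $\mathcal W(T)\le(\log T)^C$. This holds for all large integers $T$, which gives the bound on $\mathcal W(M)$. The bound on $H_M$ follows from (5.3) and (5.4). □

**5.2. The balance inequality.** Put $\kappa=1+\log(1/\alpha)$ and $R=\exp((\log\log T)^2)$. The harm done by a run of $K$ misleading observations, together with a Gaussian deviation of comparable probability, is measured by

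$$N_{jl}(K)=\sum_{k<K}\max_{\xi\in\mathcal S}w_kd_{jl}'(\pi(j)-\xi)+\sigma|d_{jl}|\,|w|\sqrt K .$$

LEMMA 5.2. *Assume* (H). *Let $j\ne l$, and let $i=j$ or $q_{ij}>0$. For all large $T$ and all integers $K\ge0$ and $L$ satisfying*

$$e^{\kappa K}R^{m+1}D(T)\le L\le T/4, \tag{5.5}$$

*we have*

$$a_{jl}\overline W(L)+d_{jl}'h(i)\,\big(\overline W(T)-\overline W(L)\big)\ge N_{jl}(K)-C. \tag{5.6}$$

*Proof.* Drop the subscripts $jl$.

*Step 1: misleading observations.* Condition on a path $\theta$ that equals $j$ at lags $0,\dots,K$. With conditional probability at least $1/2$,

$$\sum_{k\ge K}w_kd'(X_{-k}-\rho_{-k})\le C,$$

by (3.3) applied with $\sigma=0$. This event depends only on the signal up to time $-K$. Given it, the last $K$ signals equal prescribed maximizers in the definition of $N(K)$ with probability at least $\alpha^K$. Independently, the Gaussian part of $d'Z$ is at most $-\sigma|d||w|\sqrt K$ with probability at least $ce^{-K}$.

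By (3.1), there is thus a constant $C_0$ such that

$$d'Z\le V:=d'\bar Z-N(K)+C_0$$

with conditional probability at least $ce^{-\kappa K}$. Note that $V$ is a function of $\theta$. By (3.5) and (H),

$$P(\theta_{-K}=\dots=\theta_0=j,\ V<0)\le Ce^{\kappa K}D(T)/T. \tag{5.7}$$

*Step 2: a modified path.* Choose $M$ uniformly from $\{T+1,\dots,2T\}$. Steer from lag $M$ to $i$ with spacing $B=\lceil T/R\rceil$. If $i\ne j$, add a jump to $j$ at a lag $\tau$ uniform on $\{L+1,\dots,2L\}$. All these choices are independent. For large $T$ the steering is completed at lags greater than $T/2\ge2L$, so the path is well defined and equals $j$ at lags $0,\dots,K$.

For each value of $M$, (5.1) holds with $\Lambda=R^mT/L$. Hence it also holds for the mixture $\widetilde P$ over $M$. By (5.5) and (5.7), $\widetilde P(V<0)\le C/R$.

Let $\Delta_s$ be the increment of $h$ at the $s$th steering jump, and let $\Delta_s=0$ if there is no such jump. By (3.7),

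$$\bar Z=H_M+\sum_{s<m}W(M-U_s)\Delta_s+W(\tau)(h(j)-h(i))+O(1). \tag{5.8}$$

Condition (5.5) implies $N(K)\le C\log T$. Lemma 5.1 and (5.8) therefore bound the $L^p(\widetilde P)$ norm of $V$ by a power of $\log T$. Hölder's inequality now gives

$$\widetilde{\mathbf E}V\ge-(\log T)^CR^{-(1-1/p)}\ge-1. \tag{5.9}$$

*Step 3: the mean.* The term $H_M$ in (5.8) has mean zero. The $\Delta_s$ are functions of $\theta_{-M}$. By stationarity, $\theta_{-M}$ has law $\nu$ and is independent of $M$ and the $U_s$. Also,

$$\sum_s\mathbf E\Delta_s=h(i)-\mathbf Eh(\theta_{-M})=h(i).$$

A shift by $U_s$ changes at most $2mB$ terms of the average $\overline W(T)$. Hence, by Hölder's inequality and Lemma 5.1,

$$|\mathbf EW(M-U_s)-\overline W(T)|\le C(B/T)^{1-1/p}\,\mathcal W(2T)\le1.$$

It follows that $\widetilde{\mathbf E}\bar Z=\overline W(T)h(i)+\overline W(L)(h(j)-h(i))+O(1)$. Substitution into (5.9) gives (5.6). □

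Write $K(t)=\lfloor(\log t)/(2\kappa)\rfloor$. Since $x<1/2$, (5.5) holds for $K=K(T)$ and $L=\lfloor T/4\rfloor$. Taking $i=j$ in (5.6), we obtain, for all large $T$,

$$a_{jl}\overline W(T)\ge N_{jl}(K(T))-C. \tag{5.10}$$

**5.3. Characterization of the optimal rates.** What remains is deterministic, apart from a short argument for summable profiles.

LEMMA 5.3. *Let $r$ and $s$ be coprime positive integers, and let $G_k\to\infty$. Suppose that*

$$(a_{jl}+v_{jl})G_k\ge b_{jl}G_{k-r}+v_{jl}G_{k+s} \tag{5.11}$$

*for all $j\ne l$ and all large $k$. Then $s/r\le\beta_*$.*

*Proof.* A pair with $v_{jl}>0$ gives $G_k\ge cG_{k-r}$ and $G_k\ge cG_{k+s}$ for large $k$. Both $1$ and $-1$ have the form $n_1s-n_2r$ with integers $n_1,n_2\ge0$. Chaining the two inequalities shows that $\log G_k$ has bounded increments.

Choose a sequence of integers $n\to\infty$ along which $n^{-1}\log G_n\to\vartheta\in[0,\infty)$. Fix a large $k_0$. For each fixed integer $t$, the average of $\log(G_{k+t}/G_k)$ over $k_0\le k\le n$ tends to $t\vartheta$, by telescoping. Divide (5.11) by $G_k$, average over this range, and use the convexity of the exponential. In the limit,

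$$a_{jl}+v_{jl}\ge b_{jl}e^{-r\vartheta}+v_{jl}e^{s\vartheta}\qquad\text{for all }j\ne l.$$

Since $b_{jl}>a_{jl}$, we have $\vartheta>0$. Thus (2.6) holds with $z=e^{r\vartheta}$ and $\beta=s/r$. □

THEOREM 5.4. *Let $\sigma=0$. For every profile $w$ and every $\beta>\beta_*$, there are arbitrarily small $\varepsilon$ with*

$$P_\varepsilon(w)>\varepsilon\log^{[\beta]}(1/\varepsilon).$$

*Proof.* We may take $\beta<1$. Suppose that the conclusion fails. By (2.4), (H) holds with $D=\log^{[\beta]}$, and $R\le D(T)$ for large $T$.

We first show that $\sum_k|w_k|=\infty$. Fix $j\ne l$. Since $d_{jl}'(\xi-\bar\pi)$ takes both signs on $\mathcal S$, there are $\xi_k\in\mathcal S$ with $w_kd_{jl}'(\xi_k-\pi^\varepsilon)\le-c|w_k|$ for small $\varepsilon$. Consider the event that $\theta_0=j$ and $X_{-k}=\xi_k$ for all $k<K$. It has probability at least $\nu_j\alpha^K$, and on it

$$d_{jl}'Z\le-c\sum_{k<K}|w_k|+C\sum_{k\ge K}|w_k|.$$

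If $w$ were summable, the right side would be negative for some fixed $K$. Then $P_\varepsilon(w)$ would be bounded away from zero, contrary to (H).

The $k$th term of $N_{jl}(K)$ is at least $c|w_k|$, and it is also at least $b_{jl}w_k$. The first bound and (5.10) show that $\overline W(T)\to\infty$. The two bounds together give $N_{jl}(K)\ge b_{jl}W(t)$ for all $t\le K$. Hence $N_{jl}(K)\ge b_{jl}\overline W(t)$ whenever $2t\le K$. We deduce that

$$(a_{jl}+v_{jl})\overline W(L)\ge b_{jl}\overline W(t)+v_{jl}\overline W(T)-C \tag{5.12}$$

whenever $T$ is large and

$$D(T)^{2m+4}\le L\le T/4,\qquad 2t\le K(L). \tag{5.13}$$

Indeed, if $v_{jl}>0$, apply Lemma 5.2 with $K=K(L)$ and with $i$ attaining the maximum in (2.5). If $v_{jl}=0$, apply (5.10) with $L$ in place of $T$.

Choose a fraction $s/r\in(\beta_*,\beta)$ in lowest terms, and then $\delta$ with $r\delta>1$ and $s\delta<\beta$. Put $t_k=\lfloor\psi^{-1}(k\delta)\rfloor$ and $(t,L,T)=(t_{k-r},t_k,t_{k+s})$. By (2.3),

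$$\psi(D(T)^{2m+4})=k\delta+s\delta-\beta+o(1),\qquad \psi(T/4)=k\delta+s\delta+o(1),$$

$$\psi(2t)=k\delta-r\delta+o(1),\qquad \psi(K(L))=k\delta-1+o(1).$$

Since $\psi(L)=k\delta+o(1)$, (5.13) holds for large $k$. Because $b_{jl}>a_{jl}$, the constant in (5.12) is absorbed by passing to $G_k=\overline W(t_k)-C_1$ with $C_1$ large. This sequence satisfies (5.11), so Lemma 5.3 gives $s/r\le\beta_*$, a contradiction. □

THEOREM 5.5. *Let $\sigma>0$ and $0<x<\min(u_*^2,1/2)$. For every profile $w$, there are arbitrarily small $\varepsilon$ with $P_\varepsilon(w)>\varepsilon^{1-x}$.*

*Proof.* Otherwise (H) holds with $D(T)=T^x$. By (5.10), $\overline W(T)\ge c\sqrt{\log T}$ for large $T$.

Choose $y\in(x,u_*^2)$. Apply Lemma 5.2 with $K=0$, with $L=\lfloor T^y\rfloor$, and with $i,j,l$ attaining the maxima in (2.5) and (2.8). This gives

$$\overline W(T)\le u_*^{-1}\,\overline W(\lfloor T^y\rfloor)+C.$$

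The argument becomes bounded after at most $\log\log T/\log(1/y)+O(1)$ iterations. Therefore $\overline W(T)\le C(\log T)^{\log u_*/\log y}$. The exponent is less than $1/2$, which contradicts the lower bound on $\overline W(T)$. □

Theorems 4.4, 4.6, 5.4, and 5.5 together give the main result.

THEOREM 5.6. *Assume* (M), (S), *and* (D), *and let $w$ range over all nonzero square-summable real sequences.*

(i) *If $\sigma=0$, then*

$$\max_w\ \liminf_{\varepsilon\to0}\ \big\{\psi(1/\varepsilon)-\psi(P_\varepsilon(w)/\varepsilon)\big\}=\beta_* .$$

(ii) *If $\sigma>0$, $q_{ij}>0$ for all $i\ne j$, and $u_*^2\le1/2$, then*

$$\max_w\ \liminf_{\varepsilon\to0}\ \frac{\log P_\varepsilon(w)}{\log\varepsilon}=1-u_*^2 .$$

*Both maxima are attained by banks of LMS filters.*

*Remark* 5.7. Fractional iterates depend on the chosen solution of Abel's equation $\psi(e^t)=\psi(t)+1$, but the threshold $\beta_*$ does not. Every strictly increasing $C^1$ solution on $[0,\infty)$ with $\psi(0)=0$ satisfies the bounds of section 2.2 up to constants, and the proofs use nothing more.

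*Remark* 5.8. If $u_*^2>1/2$ in part (ii), our results only place the best exponent between $1-u_*^2$ and $1/2$. We have also not treated decision vectors that vary with the lag.

## 6. Application—Random search for a moving optimum.

Take $m=S$ and $g_i=e_i$. In the search of [1, 15], a challenger is drawn uniformly from the other $S-1$ candidates. It replaces the incumbent $X_n$ if it wins a noisy comparison. Condition (S) holds as soon as every comparison can go either way. Condition (D) says that the optimum exceeds its long-run share of visits by more than any other candidate does.

Consider the symmetric case, in which all off-diagonal entries of $Q$ are equal. The optimum wins each of its comparisons with probability $p_0\in(1/2,1)$, and all other comparisons are fair. Detailed balance gives

$$h(j)=\gamma\Big(e_j-\frac1S\mathbb 1\Big),\qquad \gamma=\frac{2p_0-1}{p_0+(S-1)(1-p_0)},$$

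where $\mathbb 1$ is the vector of ones. Thus $a_{jl}=v_{jl}=\gamma$, $b_{jl}=1+\gamma$, and $u_*=1/2$.

By symmetry, $\pi^\varepsilon$ is uniform, so subtracting it does not affect the decision. Consequently (3.5) also holds for the uncentered rule

$$\widehat\theta_n\in\arg\max_i\sum_{k<n}w_k\,e_i'Y_{n-k}. \tag{6.1}$$

This is Algorithm 2 of [15] with its geometric weights replaced by $w$.

THEOREM 6.1. *In the symmetric model, the following statements hold for both* (2.1) *and* (6.1).

(i) *If $\sigma=0$, the optimal order of iteration in Theorem* 5.6(i) *is the unique root $\beta_*\in(0,1)$ of*

$$\beta\Big(\frac2{1+\beta}\Big)^{1+1/\beta}=1+\frac1\gamma. \tag{6.2}$$

(ii) *If $\sigma>0$, the bank of Theorem* 4.6 *satisfies $P_\varepsilon(w)\le\varepsilon^{3/4-o(1)}$. No profile satisfies $P_\varepsilon(w)=O(\varepsilon^{3/4+\delta})$ for any $\delta>0$.*

*Proof.* Put $k=1+1/\gamma$. Condition (2.6) reads $k/z+z^\beta\le2$. For $0<\beta<1$, the left side is smallest at $z=(k/\beta)^{1/(1+\beta)}>1$, where it equals $(1+\beta)(k/\beta)^{\beta/(1+\beta)}$. This value is at most $2$ exactly when the left side of (6.2) is at least $k$.

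The left side of (6.2) has logarithmic derivative $-\beta^{-2}\log(2/(1+\beta))$. It therefore decreases strictly from $\infty$ to $1$ on $(0,1)$, which proves (i). Part (ii) is Theorem 5.6(ii) with $u_*=1/2$. □

*Remark* 6.2. As $\gamma$ increases from $0$ to $1$, the root of (6.2) increases from $0$ to $0.2938\ldots$. Even very reliable comparisons thus fall well short of the value $\beta=1$ that tuning provides. For two candidates and $p_0=4096/5067\approx0.81$, the root is exactly $1/4$. The threshold for the mean number of erroneous steps per jump is then the function of $1/\varepsilon$ that must be applied four times to produce the logarithm.
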